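# Hidden Feature Decomposition: Three Informative, Conditionally Independent Subsets Make Every Binary Hypothesis Class Learnable from Unlabeled Data and O(log n) Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-class problems whose $n$ finite-valued attributes split into three unknown subsets that are independent given the class. Dependence inside a subset is arbitrary. Both classes must have probability at least $\gamma$, and each subset must admit a rule of advantage $\gamma$ from a known family. We prove that every hypothesis class can then be learned to excess error $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ labels. The unlabeled sample is polynomial in the instance length, $1/\gamma$, $1/\varepsilon$ and the VC dimensions of the two families. With two subsets, $\Omega(n)$ labels can be necessary. The general procedure is not efficient, and cannot be made so if learning parity with noise is hard. For inducers that use counting queries, and weak rules from an explicit list, we give a polynomial-time algorithm. As an application, given unlabeled data, a correctly specified Naive Bayesian combination of any number of depth-$d$ oblivious trees on binary attributes needs the same order of labels as a single tree.

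## 1 Introduction and Motivation

The number of labeled examples that a learner needs usually grows with the number of relevant attributes. Feature selection limits this growth by discarding attributes, and loses their information. Maimon and Rokach [16] proposed feature decomposition instead: divide the attributes into mutually exclusive subsets, build an oblivious decision tree on each, and combine the trees by the Naive Bayesian rule. They wanted an algorithm to find the subsets, in contrast with methods such as co-training [6], where an expert supplies them.

Their analysis does not remove the dependence on dimension. For $\omega$ trees with $F$ terminal nodes in total, they show that the VC dimension is at least $F-\omega+1$. We ask how many labels are needed when a decomposition exists, nobody knows it, and unlabeled data are available. Throughout, there are two classes and the attribute domains are finite.

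- Suppose that there are three conditionally independent subsets, each admitting a weak rule from a known family, and that neither class is rare. Then polynomially many unlabeled examples yield at most $2\binom n3$ *labeled* distributions, one of which is indistinguishable from the truth by a prescribed family of tests (Theorem 1). Hence $O(\varepsilon^{-2}\log n)$ labels suffice for any hypothesis class, and suffice to match any supervised inducer (Corollaries 1 and 2). Running time is not bounded here.
- If the weak rules come from an explicit list, any inducer that works from approximate frequencies of conjunctions can be run in polynomial time. The number of labels is logarithmic in the length of the list (Theorem 2).
- If binary attributes follow the model of [16] with trees of depth $d$, the label complexity is $\Theta((2^d+d\log n)/\varepsilon^2)$, as for one tree. This needs no informativeness assumption and is attained in time $(n^d/\varepsilon)^{O(1)}$ (Theorem 3).

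The paper has three parts. Sections 2–4 present the approach and the problem. Sections 5–6 prove the general bound. Sections 7–9 give the efficient algorithm, its application, and lower bounds.

## 2 The Hidden Decomposition Approach

Earlier work can be arranged by how the subsets, often called views, are obtained.

The first group of methods is given the views. Blum and Mitchell [6] showed that two conditionally independent views allow a weak predictor to be boosted with unlabeled data, and Balcan and Blum [4] extended this analysis. Allman, Matias and Rhodes [1] derived identifiability of latent classes from Kruskal's theorem [14]. Steinhardt and Liang [18], the closest predecessor of our work, estimate and minimize risk without labels, given a seed model. They require three known views and a loss that decomposes over them. Castelli and Cover [8] studied the value of labels once a mixture is identifiable.

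The second group searches for views heuristically. Chen, Weinberger and Chen [10] optimize a split during co-training. Du, Ling and Zhou [11] found view splitting effective with large labeled samples and unreliable with small ones.

The third group learns the dependence structure under restrictions on it. Jaffe et al. [12] give each subset a single binary latent cause. Varma et al. [20] and Anandkumar et al. [2] assume sparse graphical structure. Chen et al. [9] correct for a limited number of unknown pairwise dependencies by taking medians.

We restrict neither the size of the subsets nor the dependence inside them. Trying all partitions gives up to $3^n$ candidate labelings, and the usual bound for choosing among that many is linear in $n$. Our method does not try to recover the partition:

- For each triple of attributes, fit to the unlabeled data *any* informative decomposed model that places the three in different subsets.
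- Train a classifier on each fitted model.
- Use labels only to choose among these classifiers.

We show that for some triple, every such fit is nearly correct.

The proofs borrow several tools: Kruskal's theorem, variable-disjoint factorization of multilinear polynomials (see [17]), the Łojasiewicz inequality [7], and minimum-distance fitting [21]. Section 7 uses the classical latent class moment equations [15] and a median as in [9]. Section 8 uses the observation, also used in [18], that logistic risk depends on the labels only through linear moments.

## 3 Notation

- There are $n\ge3$ attributes, with finite domains $V_i$ of size at least two. An instance has $L=\sum_i\lceil\log_2|V_i|\rceil$ bits. The class is $y\in\{0,1\}$.
- A labeled distribution $P$ has priors $\pi_y$, class-conditional laws $P_y$, and unlabeled law $\bar P=\pi_0P_0+\pi_1P_1$. We put $\Delta=P_1-P_0$. A second labeled distribution $Q$ has priors $\pi'_y$, and $Q^{\rm sw}$ is $Q$ with its classes exchanged.
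- For a signed measure $\mu$, we write $\mu(f)$ for the integral of $f$, $\mu^S$ for the marginal on the attributes $S$, and $|\mu|=\sum_x|\mu(x)|$.
- A *rule* is a $\{0,1\}$-valued function of the attributes. A *restriction* of a rule fixes some attributes to constants. A family of rules is *closed* if it contains the constants and all restrictions of its members.
- For a closed family $H$, a *test of length $j$* is a product of at most $j$ members of $H$. For $\mu$ on the attributes $S$, let $\|\mu\|_j$ be the maximum of $|\mu(f)|$ over tests of length $j$ that depend only on $S$. Write $\|\mu\|=\|\mu\|_1$. Closedness gives
$$\|\mu^T\|_j\le\|\mu\|_j,\qquad \|\mu\otimes\nu\|_j\le\|\mu\|_j\,|\nu|. \tag{1}$$
- The distance between labeled distributions is $d_H(P,Q)=\max_y\|\pi_yP_y-\pi'_yQ_y\|$.
- The parameters $\gamma,\varepsilon,\delta$ lie in $(0,1/2]$.

## 4 The Problem Formulation

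A partition $(G_1,G_2,G_3)$ of the attributes is a *decomposition* of $P$ if
$$P_y=P_y^{G_1}\otimes P_y^{G_2}\otimes P_y^{G_3}\qquad(y=0,1).$$
It is *$\gamma$-informative* for a family of rules if $\pi_0,\pi_1\ge\gamma$ and, for each $a$, the family contains a rule $h_a$ that depends only on $G_a$ and has $|\Delta(h_a)|\ge\gamma$. The rules $h_a$ are not given to the learner. More than three subsets can be merged into three, provided that three of them admit such rules.

*Given unlabeled and labeled examples from a distribution with an unknown $\gamma$-informative decomposition, and a hypothesis class, find a classifier whose error is within $\varepsilon$ of the best in the class. Use polynomially many unlabeled examples and as few labeled examples as possible.*

We use three standard facts (see [3]).

- A sample of size $O((v+\log(1/\delta))/\eta^2)$ estimates the means of all rules in a family of VC dimension $v$ within $\eta$, with probability $1-\delta$.
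- Products of a fixed number of such rules have VC dimension $O(v)$.
- Validation on $O(\log(N/\delta)/\varepsilon^2)$ labeled examples selects, with probability $1-\delta$, a classifier within $\varepsilon$ of the best of $N$ given ones.

## 5 Two Decompositions of the Same Data

Let $P$ have the decomposition $(G_a)$ and $Q$ the decomposition $(G'_b)$. Call the sets $G_a$ *rows*, the sets $G'_b$ *columns*, and $G_a\cap G'_b$ the *cell* $(a,b)$. Cells may be empty. For each row $a$ and each union $J$ of cells of that row that includes $(a,a)$, put
$$E_{a,J}=\Delta^{G_a}-\bar P^{J}\otimes\Delta^{G_a\setminus J}.$$
There are twelve such measures. Note that $\Delta^\emptyset=0$.

The main theorem rests on three lemmas. The first treats exact agreement of the unlabeled laws. It uses the following case of Kruskal's theorem [14]. Suppose each of the pairs $(u_0,u_1)$, $(v_0,v_1)$, $(w_0,w_1)$ is linearly independent. Then every expression of $\sum_y u_y\otimes v_y\otimes w_y$ as a sum of two rank-one tensors has the same two terms.

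**Lemma 1.** *Suppose that all four priors are positive and $\bar P=\bar Q$. Then $P\in\{Q,Q^{\rm sw}\}$, or some $E_{a,J}$ is zero.*

*Proof.* Regard each cell $i$ as one attribute. Give it a group of variables $z_{i,\sigma}$, one for each value $\sigma$, and let
$$F_y(z)=\sum_xP_y(x)\prod_i z_{i,x_i}.$$
This polynomial is homogeneous of degree one in each group. Each of its factors is therefore homogeneous of degree zero or one in each group.

Let $\Gamma=\gcd(F_0,F_1)$, normalized by $\Gamma(1,\dots,1)=1$, and let $J_0$ be the set of cells whose variables occur in it. Then $F_y=\Gamma F'_y$, where $F'_y$ involves exactly the other groups. Setting either set of groups to one identifies the two factors as the polynomials of the marginals. Thus
$$P_y=\bar P^{J_0}\otimes P_y^{J_0^c}\qquad(y=0,1).$$
If $J_0$ contains $(a,a)$, then $E_{a,J}=0$ for $J=J_0\cap G_a$.

Assume that $J_0$ contains no diagonal cell. For each diagonal cell $i$, the ratio $F_1/F_0$ has a nonzero partial derivative in some $z_{i,\sigma}$. Otherwise the ratio would be a rational function of the other groups, and its reduced form $F'_1/F'_0$ would not involve group $i$. Choose a positive point $z$ at which these three derivatives are nonzero.

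Reweight both $P(x,y)$ and $Q(x,y)$ by $\prod_i z_{i,x_i}$ and normalize. This operation is invertible. It preserves both decompositions and the equality $\bar P=\bar Q$. After reweighting, $P_y(x_i=\sigma)=z_{i,\sigma}\,\partial\log F_y/\partial z_{i,\sigma}$. We may therefore assume that $P_0$ and $P_1$ have different, hence linearly independent, marginals on each diagonal cell.

Apply Kruskal's theorem to the marginal on the diagonal. After exchanging the classes of $Q$ if necessary, we have $\pi_y=\pi'_y$ and $P_y^S=Q_y^S$, where $S$ is the diagonal.

We now enlarge $S$ one cell at a time. The common law $P_y^S=Q_y^S$ is a product over rows and over columns, and hence over cells. Take a cell $(a,b)\notin S$, let $e$ be the index different from $a$ and $b$, and put
$$T=(S\cup\{(a,b)\})\setminus\{(e,e)\}.$$
Under $P_y$, row $e$ is independent of the other rows, and its cells in $S$ are mutually independent. The new cell is not in row $e$, so $(e,e)$ is independent of $T$. The same holds under $Q_y$, by considering column $e$. Therefore
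$$\sum_y\pi_y\,P_y^{(e,e)}\otimes(P_y^T-Q_y^T)=0 .$$
Linear independence gives $P_y^T=Q_y^T$, so the laws agree on $S\cup\{(a,b)\}$. After six steps, $P=Q$. ∎

A polynomial sample gives agreement only on tests, and the reweighting above does not preserve such agreement. The next lemma lets us reduce to a problem of constant size. Say that a signed measure has *type $(r,B)$* over a partition if it is a linear combination of at most $r$ probability measures, each a product over the parts, with coefficients whose absolute values sum to at most $B$.

**Lemma 2.** *Let $\mu$ have type $(r,B)$, with $B\ge1$, over a partition with at most nine parts. Let $f$ be a rule with $|\mu(f)|\ge\theta$, where $0<\theta\le1$. Then there is a product $f^*$ of at most $256$ restrictions of $f$, each depending on a single part, with*
$$|\mu(f^*)|\ge\big(\theta/(r^2B)\big)^{256}.$$

*Proof.* First take two parts, and write $\mu=\sum_{i=1}^r\lambda_i\,\alpha_i\otimes\beta_i$. Let
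$$\kappa=\max_{s,t}\big|\mu\big(f(\cdot,t)\,f(s,\cdot)\big)\big|.$$
Define an $r\times r$ matrix by $T_{ij}=\lambda_i(\alpha_i\otimes\beta_j)(f)$. Its trace is $\mu(f)$. Moreover,
$$(T^2)_{ij}=\lambda_i\,\mathbb E_{s\sim\alpha_i,\;t\sim\beta_j}\sum_l\lambda_l\,\alpha_l(f(\cdot,t))\,\beta_l(f(s,\cdot)),$$
so $|(T^2)_{ij}|\le|\lambda_i|\kappa$. Each column of $T^2$ has absolute sum at most $B\kappa$. Every eigenvalue of $T$ thus has modulus at most $\sqrt{B\kappa}$, and $\theta\le r\sqrt{B\kappa}$. Hence $\kappa\ge\theta^2/(r^2B)$.

For more parts, apply this step at most eight times, each time separating another part from its complement. Each step doubles the number of factors and squares the lower bound on $|\mu(f)|/(r^2B)$. At the end, every factor depends on a single part. ∎

**Lemma 3.** *There are absolute constants $k$ and $C$ with the following property. Let $H$ be closed, and let the decompositions of $P$ and $Q$ both be $\gamma$-informative for $H$. If $0<\theta\le\gamma$ and $\|\bar P-\bar Q\|_k\le\theta^C$, then*
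$$\min\Big\{d_H(P,Q),\ d_H(P,Q^{\rm sw}),\ \min_{a,J}\|E_{a,J}\|\Big\}\le\theta .$$

*Proof.* Put $\eta=\theta^C$. Call a number *large* if its absolute value is at least $\theta^{O(1)}$, and *negligible* if it is at most $\eta\,\theta^{-O(1)}$. Call a test *short* if it has length $O(1)$, and *local* if each of its factors depends on a single cell.

All implied constants below are absolute and independent of $k$ and $C$. At the end we choose an even $k$ so that all short tests that occur have length at most $k/2$. We choose $C$ so that each negligible bound that occurs is less than half of each large one.

*Step 1: each row has a short local test on which $\Delta$ is large.* For $a\ne b$, consider
$$\mu=\bar P^{G_a\cup G_b}-\bar P^{G_a}\otimes\bar P^{G_b}=\pi_0\pi_1\,\Delta^{G_a}\otimes\Delta^{G_b}.$$
It satisfies $|\mu(h_ah_b)|\ge\gamma^4$. Let $\mu'=\bar Q^{G_a\cup G_b}-\bar Q^{G_a}\otimes\bar Q^{G_b}$. By (1), $\|\mu-\mu'\|_k\le3\eta$.

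The measure $\mu'$ has type $(6,2)$ over the columns. Lemma 2 gives a short test, with each factor in a single column, on which $\mu'$ is large. So $\mu$ is large on it too.

The measure $\mu$ has type $(4,1)$ over the two rows. Applying Lemma 2 to this test gives short local tests $g_a$ on $G_a$ and $g_b$ on $G_b$ with $\mu(g_ag_b)$ large. Hence $\Delta(g_b)$ is large.

*Step 2: approximation by few products over cells.* Call a signed measure on a union of cells *tame* if it is at negligible $\|\cdot\|_{k/2}$-distance from a measure of type $(O(1),\theta^{-O(1)})$ over those cells. Put
$$\phi=\frac{g_b-P_{1-y}(g_b)}{\pi_y\,(P_y(g_b)-P_{1-y}(g_b))}.$$
Conditional independence gives $P_y(f)=\bar P(f\phi)$ for every $f$ on $G_a$. Therefore the measure $f\mapsto\bar Q(f\phi)$ on $G_a$ is at negligible distance from $P_y^{G_a}$.

This measure is a combination, with coefficients of size at most $\theta^{-O(1)}$, of the marginals on $G_a$ of $Q_0$, $Q_1$, $Q_0(\cdot\mid g_b=1)$ and $Q_1(\cdot\mid g_b=1)$. A term is omitted if its condition has probability zero. Since $g_b$ is local, conditioning on $g_b=1$ keeps the columns independent. All these marginals are thus products over cells, and $P_y^{G_a}$ is tame.

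Exchanging the roles of $P$ and $Q$ shows that each $Q_y^{G'_b}$ is tame. By (1), tameness survives a bounded number of marginalizations to unions of cells, tensor products, and linear combinations with coefficients in $[-1,1]$. Hence all the measures $\pi_yP_y-\pi'_{y'}Q_{y'}$ and $E_{a,J}$ are tame.

*Step 3: reduction to constant size.* Suppose the conclusion fails. Then fourteen tame measures have norm greater than $\theta$: one witness for each of the two distances, and the twelve $E_{a,J}$. Apply Lemma 2 to their approximants. Each of the fourteen measures is then large on some short local test.

Collect the factors of these tests. Replace the attributes in each cell by the vector of values of the factors belonging to that cell, padded with zeros to an absolute constant length $\ell$. This maps $P,Q$ to labeled distributions $P^*,Q^*$ on nine attributes with values in $\{0,1\}^\ell$. They have the same priors as before and are decomposed along rows and columns respectively. The fourteen measures map to the corresponding measures for $P^*,Q^*$. Their tests are functions of the new attributes, so each image has large total mass $|\cdot|$.

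*Step 4: a uniform inequality.* Pairs $(P^*,Q^*)$ of this form are parametrized by their priors and their row and column laws. The parameter set is a fixed product of simplices. On it define $u=|\bar P^*-\bar Q^*|$. Let $w$ be the minimum of the four priors, the twelve numbers $|E^*_{a,J}|$, and the two numbers
$$\max_y|\pi_yP^*_y-\pi'_yQ^*_y|,\qquad\max_y|\pi_yP^*_y-\pi'_{1-y}Q^*_{1-y}|.$$
By Lemma 1, $w$ vanishes wherever $u$ does.

The Łojasiewicz inequality [7, Corollary 2.6.7] states that continuous semialgebraic functions with this property on a compact semialgebraic set satisfy $|w|^N\le c|u|$ for some $N$ and $c$. Here these constants are absolute. For our pair $w$ is large, so $u$ is large.

On the other hand, the indicator of a point of $\{0,1\}^{9\ell}$ is a signed sum of at most $2^{9\ell}$ short tests. Hence $u\le4^{9\ell}\eta$, which is negligible. This is a contradiction. ∎

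## 6 A Label Bound for Arbitrary Hypothesis Classes

**Theorem 1.** *Let $H$ be a closed family of VC dimension $v$. There is a procedure that takes*
$$(n/(\gamma\varepsilon))^{O(1)}\,(v+\log(1/\delta))$$
*unlabeled examples and outputs at most $2\binom n3$ labeled distributions. If $P$ has a decomposition that is $\gamma$-informative for $H$, then with probability at least $1-\delta$ some output $Q$ satisfies $d_H(P,Q)\le\varepsilon$. The exponent is an absolute constant.*

*Proof.* Put $\theta=\min\{\varepsilon,\gamma/(3n)\}$ and $\eta=\theta^C$. With probability $1-\delta$, the empirical law $\hat P$ of a sample of the stated size satisfies $\|\hat P-\bar P\|_k\le\eta/2$. Assume that it does.

For each set of three attributes, look for a labeled distribution $Q$ such that:

- $Q$ has a $\gamma$-informative decomposition that places the three attributes in different subsets;
- $\|\bar Q-\hat P\|_k\le\eta/2$.

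If there are any, choose one arbitrarily and output $Q$ and $Q^{\rm sw}$. This search is a decidable semialgebraic feasibility problem.

We now exhibit a triple for which every choice works. For each true subset $G_a$, let $S_a\subseteq G_a$ maximize
$$\|\Delta^{S}\|-\frac{\gamma|S|}{2n}.$$
The value is at least $\gamma/2$ at $S=G_a$ and is zero at $S=\emptyset$, so $S_a$ is nonempty. By maximality,
$$\|\Delta^{S}\|\le\|\Delta^{S_a}\|-\frac{\gamma}{2n}\qquad\text{for every }S\subsetneq S_a. \tag{2}$$
Choose any $i_a\in S_a$.

For the triple $\{i_1,i_2,i_3\}$, the distribution $P$ is itself feasible, so some $Q$ is chosen. It satisfies $\|\bar P-\bar Q\|_k\le\eta$. Number its subsets so that $i_a\in G'_a$. Then $i_a$ lies in the cell $(a,a)$.

Suppose that $\|E_{a,J}\|\le\theta$. Marginalizing to $S_a$ and using (1) gives
$$\|\Delta^{S_a}\|\le\|\Delta^{S_a\setminus J}\|+\theta .$$
Since $i_a\in J\cap S_a$ and $\theta<\gamma/(2n)$, this contradicts (2). By Lemma 3, either $Q$ or $Q^{\rm sw}$ is within $\theta$ of $P$. ∎

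**Corollary 1.** *Let $H_0$ and $R$ be any families of rules of VC dimension at most $v$. Suppose that $P$ has a decomposition that is $\gamma$-informative for $R$. With probability $1-\delta$, one can find $h\in H_0$ with error within $\varepsilon$ of the best in $H_0$ from*
$$O\big(\log(n/\delta)/\varepsilon^2\big)\ \text{labeled and}\ \ (n/(\gamma\varepsilon))^{O(1)}(v+L+\log(1/\delta))\ \text{unlabeled examples.}$$

*Proof.* Let $H$ consist of the constants and all restrictions of members of $H_0\cup R$. There are $\prod_i(|V_i|+1)\le4^L$ ways to restrict, and none increases VC dimension. By Sauer's lemma, $H$ has VC dimension $O(v+L)$.

The error of $h$ is $\pi_0P_0(h)+\pi_1P_1(1)-\pi_1P_1(h)$. For $h\in H$, replacing $P$ by $Q$ changes it by at most $3d_H(P,Q)$. Apply Theorem 1 with accuracy $\varepsilon/12$, and take the best member of $H_0$ under each output distribution. One of these is within $\varepsilon/2$ of the best under $P$. Finish by validation. ∎

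The output distributions can also supply synthetic training data to any inducer.

**Corollary 2.** *Suppose that an inducer, viewed as a map from $m$ labeled examples, random bits and a new instance to a prediction, has a Boolean circuit of size $s\ge L$. Suppose that $P$ has a decomposition that is $\gamma$-informative for circuits of size $s$. Then $O(\log(n/\delta)/\varepsilon^2)$ labeled and $\mathrm{poly}(s,m,1/\gamma,1/\varepsilon,\log(1/\delta))$ unlabeled examples yield a randomized classifier that, with probability $1-\delta$, has error at most $\varepsilon$ above the inducer's expected error on $m$ true labeled examples.*

*Proof.* Let $H$ consist of the circuits of size at most $s$, with constants allowed. It is closed and has VC dimension $O(s\log s)$. Apply Theorem 1 with accuracy $\varepsilon/(4m)$. For each output $Q$, form the classifier that trains the inducer on $m$ fresh draws from $Q$ and then predicts.

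Replace true training examples by synthetic ones, one at a time. With the label of that example and all other inputs fixed, the prediction is a member of $H$. Each replacement therefore changes the expected error by at most $2d_H(P,Q)$. Finish by validation. ∎

## 7 An Efficient Algorithm for Counting Queries

A *conjunction* is a product $K=\ell_1\cdots\ell_n$, where $\ell_i$ indicates that attribute $i$ lies in some subset of $V_i$. A *counting query* asks for $P(K,y)=\pi_yP_y(K)$. These are statistical queries [13] of the kind used to grow decision trees and to fill Naive Bayesian tables. We allow conjunctions of any length, which may meet all three hidden subsets.

Assume for now that $\pi_0,\pi_1\ge\gamma$ and that we hold rules $g_a$, depending only on $G_a$, with $\Delta(g_a)\ge\gamma$. The subsets themselves are unknown. Fix a tolerance $\tau\le\gamma$. For a conjunction $U$, put
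$$\Delta_a(U)=P_1(g_a\mid U)-P_0(g_a\mid U).$$
Call $U$ *safe* if $P(U,y)\ge\tau/4$ for both $y$ and $\Delta_a(U)\ge\gamma/2$ for all $a$.

Conditioning on $U$ preserves the decomposition. Let $p=P(y=1\mid U)$, and let $c_{ab}$ and $c_{123}$ be the mixed central moments of the $g_a$ given $U$. Abbreviating $\Delta_a=\Delta_a(U)$, we have
$$c_{ab}=p(1-p)\Delta_a\Delta_b\quad(a\neq b),\qquad c_{123}=p(1-p)(1-2p)\Delta_1\Delta_2\Delta_3 .$$
For safe $U$ these equations can be inverted. With $\zeta=c_{123}/\sqrt{c_{12}c_{13}c_{23}}$ and $\{a,b,e\}=\{1,2,3\}$,
$$1-2p=\frac{\zeta}{\sqrt{\zeta^2+4}},\qquad \Delta_a=\sqrt{\frac{c_{ab}\,c_{ae}}{c_{be}\,p(1-p)}}.$$

For a rule $f$, define the following quantities, which depend only on $\bar P$:
$$M_b(f,1)=\bar P(U)\Big(p\,\bar P(f\mid U)+\frac{\mathrm{Cov}(f,g_b\mid U)}{\Delta_b}\Big),\qquad M_b(f,0)=\bar P(Uf)-M_b(f,1).$$
If $f$ does not depend on $G_b$, then $\mathrm{Cov}(f,g_b\mid U)=\Delta_b\,\mathrm{Cov}(f,y\mid U)$, and hence
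$$M_b(f,y)=P(Uf,y). \tag{3}$$

We cannot simply take $U=K$, because conditioning on $K$ may make the rules $g_a$ uninformative. However, a factor that weakens $g_a$ must belong to $G_a$, and it can be set aside.

The algorithm starts with $U=K_1=K_2=K_3=1$. For $i=1,\dots,n$ it performs these steps:

1. Compute $w_y=\operatorname{median}_b M_b(\ell_i,y)$. If some $w_y<\tau/2$, stop. Answer $0$ for that class and $\bar P(K)$ for the other.
2. For $a\ne b$ compute
$$\Delta_{a,b}=\frac{M_b(\ell_ig_a,1)}{w_1}-\frac{M_b(\ell_ig_a,0)}{w_0}.$$
If some $a$ has $\Delta_{a,b}<\Delta_a(U)-\gamma/(4n)$ for both $b\ne a$, replace $K_a$ by $K_a\ell_i$.
3. If there is no such $a$, replace $U$ by $U\ell_i$.

At the end it answers, with indices modulo three,
$$M_1(1,y)\prod_{a=1}^3\frac{M_{a+1}(K_a,y)}{M_1(1,y)}. \tag{4}$$
All probabilities under $\bar P$ are replaced by frequencies in one unlabeled sample. Put $D=\sum_i|V_i|$.

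**Lemma 4.** *With a sample of size $(n/(\gamma\tau))^{O(1)}(D+\log(1/\delta))$, with probability $1-\delta$ the algorithm answers every counting query within $\tau$. Each answer takes time polynomial in the sample size and the cost of evaluating the $g_a$.*

*Proof.* The algorithm uses only probabilities of events of the form $K'\prod_{a\in T}g_a$, with $K'$ a conjunction and $T\subseteq\{1,2,3\}$. There are at most $8\cdot2^D$ such events, so Hoeffding's inequality controls all their frequencies at once.

While $U$ is safe, each computed quantity is a formula of fixed size in these probabilities. Its denominators and radicands are at least $(\gamma\tau)^{O(1)}$; for the denominators $w_y$, this follows from passing step 1. A sample of the stated size therefore makes each quantity accurate within
$$\xi=\min\{\tau/8,\ \gamma/(16n)\}.$$
The quantities are recomputed from the sample in every round, so these errors do not accumulate.

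We show by induction that $U$ stays safe and that $K_a$ depends only on $G_a$. Attribute $i$ lies outside two of the subsets, so by (3) the exact median in step 1 is $P(U\ell_i,y)$. If the algorithm stops, then $P(K,y)\le P(U\ell_i,y)<\tau/2+\xi$, and both answers are within $\tau$. Otherwise $P(U\ell_i,y)\ge\tau/4$ for both classes.

Suppose $i\notin G_a$. Then $\Delta_a(U\ell_i)=\Delta_a(U)$. For the index $b\ne a$ with $i\notin G_b$, equation (3) shows that the exact value of $\Delta_{a,b}$ is this same number. Since $2\xi<\gamma/(4n)$, the factor $\ell_i$ is not put into $K_a$.

Suppose $i\in G_a$. Then both exact values $\Delta_{a,b}$ equal $\Delta_a(U\ell_i)$. If step 3 applies, $\Delta_a$ falls by at most $\gamma/(4n)+2\xi\le\gamma/(2n)$. Its total fall over all rounds is at most $\gamma/2$. This completes the induction.

At the end, $K=UK_1K_2K_3$. Conditional independence gives
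$$P(K,y)=P(U,y)\prod_aP_y(K_a\mid U),$$
which equals (4) by (3). ∎

**Theorem 2.** *Let $R$ be a list of $N$ rules, and let $P$ have a decomposition that is $\gamma$-informative for $R$. Let a deterministic inducer access the data only through counting queries, and suppose it returns a classifier of error at most $e$ whenever all answers are accurate within $\tau$. Let $T$ bound the time needed to run the inducer and to evaluate its classifier or a rule of $R$.*

*Then error $e+\varepsilon$ can be attained with probability $1-\delta$ from $O(\log(N/\delta)/\varepsilon^2)$ labels. The time and the unlabeled sample are polynomial in $N,D,T,1/\gamma,1/\tau,1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* We may assume $\tau\le\gamma$. Try all $(2N)^3$ triples of rules from $R$ and their complements. For each triple, run the inducer for at most $T$ steps on the algorithm's answers. Abandon a triple if a denominator or radicand falls below half of its guaranteed lower bound. Some triple satisfies the assumptions of Lemma 4 and gives error at most $e$. Finish by validation. ∎

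## 8 Label Complexity of Multiple Oblivious Decision Trees

We now return to the model of [16]. Let the attributes be binary and $1\le d\le n$. Call $P$ *$d$-decomposable* if:

- the attributes split into any number of subsets $G_1,\dots,G_\omega$ that are independent given the class;
- each posterior $P(y\mid x_{G_j})$ depends only on a set $W_j\subseteq G_j$ of at most $d$ attributes.

A Naive Bayesian combination of mutually exclusive oblivious trees with at most $d$ layers is then Bayes optimal. Feature selection is the case in which only one subset carries information.

**Theorem 3.** *Let $\varepsilon\le1/20$. There is a learner that, for every $d$-decomposable $P$, comes within $\varepsilon$ of the Bayes error with probability $0.9$. It uses*
$$O\big((2^d+d\log n)/\varepsilon^2\big)$$
*labels, and $(n^d/\varepsilon)^{O(1)}$ time and unlabeled examples. This order of labels is necessary even if $\bar P$ is known and only one subset carries information.*

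*Proof.* Let $R$ consist of the $N\le(2n+1)^d$ conjunctions of at most $d$ literals. We construct $N^{O(1)}$ classifiers, one of which has excess error $O(\varepsilon)$. Validation on fresh labels and rescaling of $\varepsilon$ then give the upper bound. The learner includes the candidates of all three cases below.

Since the posterior given $G_j$ depends only on $W_j$, we have $|\Delta^{G_j}|=|\Delta^{W_j}|$. Call $G_j$ *strong* if this number is at least $\varepsilon/n$.

*Case 1: a prior is below $\varepsilon$.* A constant classifier suffices.

*Case 2: at most two subsets are strong.* On the union of the other subsets, the two class-conditional laws differ by at most $\varepsilon$ in total mass. Ignoring those subsets costs at most $\varepsilon$.

For every pair of disjoint, possibly empty sets $W,W'$ of at most $d$ attributes, include the classifier that maximizes $\hat P(x_W,y)\hat P(x_{W'}\mid y)$. The frequencies come from one sample of $O(2^d/\varepsilon^2)$ labeled examples. For the correct pair, each of the two joint frequency tables has at most $2^{d+1}$ entries, and both have total error $O(\varepsilon)$ with probability $0.99$. If these errors are $e_1$ and $e_2$, the product estimate has total error at most $e_1+2e_2$. Its classifier thus has excess error $O(\varepsilon)$.

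*Case 3: both priors are at least $\varepsilon$, and at least three subsets are strong.* Each strong subset contains a conjunction $K\in R$ with $|\Delta(K)|\ge\gamma:=\varepsilon/(n2^d)$. Merge the subsets into three. As in Theorem 2, unlabeled data give at most $(2N)^3$ tables, one of which contains every $P(K,1)$, $K\in R$, within a tolerance $\tau$ to be chosen.

For $s_w=\sum_{K\in R}w_KK$, the logistic risk is
$$\bar P\big(\ln(1+e^{s_w})\big)-\sum_{K\in R}w_K\,P(K,1). \tag{5}$$
We first show that bounded coefficients suffice. Mix each $P_y^{W_j}$ with the uniform law, giving the latter weight $\lambda=\varepsilon^2/(2n)$. The resulting product model on $(x_{\bigcup W_j},y)$ is pointwise at least $(1-\lambda)^n$ times the true law. Its Kullback–Leibler divergence from the truth is therefore at most $\varepsilon^2$, and so is its excess logistic risk. Its log-odds have the form $s_w$ with $|w_K|\le B:=\ln(2^d/\lambda)$.

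On the cube $[-B,B]^N$, a covering argument shows that $\mathrm{poly}(N,B,1/\varepsilon)$ unlabeled examples estimate the first term of (5) uniformly within $\varepsilon^2$. With $\tau=\min\{\gamma,\varepsilon^2/(NB)\}$, the correct table does the same for the second term.

For each table, minimize the resulting convex function to accuracy $\varepsilon^2$ and include the classifier $[s_w>0]$. The correct table gives excess logistic risk $O(\varepsilon^2)$. By Pinsker's inequality, its posterior has mean absolute error $O(\varepsilon)$, so its excess classification error is $O(\varepsilon)$.

*Lower bound.* Let $x$ be uniform and $P(y=1\mid x)=\frac12+5\varepsilon f(x)$. Here $f$ ranges over a family $\mathcal F$ of at least two $\pm1$-valued functions of $d$ attributes, any two of which disagree on at least a quarter of the instances. A classifier with excess error at most $\varepsilon$ disagrees with $f$ on at most a tenth of the instances, so it identifies $f$. One labeled example carries $O(\varepsilon^2)$ information about $f$. Fano's inequality therefore requires $\Omega(\varepsilon^{-2}\log|\mathcal F|)$ labels.

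Signed parities give $|\mathcal F|=2\binom nd$. The Gilbert–Varshamov bound on a fixed set of $d$ attributes gives $\log|\mathcal F|=\Omega(2^d)$. Since $d\log d=O(2^d)$, the two families give the claimed bound. ∎

Unlabeled data are essential here, as a standard example in the spirit of Trunk [19] shows. Use $\pm1$ values and a uniform class. Take conditionally independent attributes with $\mathbb E[x_i\mid y]=s_iy/\sqrt n$, for random signs $s_i$. Then $d=1$, and the Bhattacharyya bound puts the Bayes error below $\frac12e^{-1/2}<0.31$.

After $m$ labeled examples and no others, the signs are still independent. Their posterior means $u_i$ satisfy $\mathbb E u_i^2\le2I(s_i;\text{sample})\le2m/n$. The predictive law of a new pair $(x,y)$ thus has expected divergence at most $2m/n$ from uniform. By Pinsker's inequality, every learner has expected error at least $\frac12-\sqrt{m/n}$. So $\Omega(n)$ labels are needed without unlabeled data.

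## 9 Limits of the Approach

The first two propositions show that Corollary 1 needs both the logarithm and the third subset.

**Proposition 1.** *Under the assumptions of Corollary 1, $\Omega(\log n)$ labeled examples can be necessary for constant $\gamma,\varepsilon,\delta$, even if $\bar P$ is known.*

*Proof.* Take $q=n/3$ independent fair bits and repeat each three times. Let the class be one of these bits, chosen at random. Placing its copies in different subsets, and all other attributes in the first, gives a decomposition that is $\frac12$-informative for single attributes. One attribute has error zero.

After $m\le\log_2(q-1)$ labeled examples, some other bit is also consistent with the labels with probability at least $1-1/e$. The posterior is uniform on the consistent bits, and any two bits disagree with probability $1/2$. The expected error is therefore at least $(1-1/e)/4$. ∎

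**Proposition 2.** *With two hidden conditionally independent subsets, $n-2$ labels can be necessary for expected error below $1/4$. This holds even if $\bar P$ is known, the classes are balanced, and each subset determines the class by a parity.*

*Proof.* Let $x$ be uniform on the binary strings of even weight. Choose a random set $S$ with $1\in S$ and $n\notin S$, and put
$$y=\bigoplus_{i\in S}x_i=\bigoplus_{i\notin S}x_i.$$
The two subsets are independent given $y$, and $\bar P$ does not depend on $S$.

Each label gives one linear equation in the $n-2$ unknown bits of $S$. After $m\le n-3$ labels, the vector $(x_2,\dots,x_{n-1})$ of a new instance lies outside the span of the labeled ones with probability at least $1/2$. In that case its label is uniform. ∎

The last proposition shows that Theorem 2 cannot cover all efficient inducers. We use the standard assumption on learning parity with noise (see [5]). Let $t\subseteq\{1,\dots,r\}$ be random and $u\in\{\pm1\}^r$ uniform, and let $E$ be an independent sign of mean $1/2$. The assumption is that samples $(u,E\prod_{i\in t}u_i)$ are indistinguishable from uniform in polynomial time.

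**Proposition 3.** *Under this assumption, for every polynomial $q=q(r)$ there is a random family of problems with $n=2r+4$ attributes such that:*

- *each has a decomposition that is $\frac1{10}$-informative for polynomial-size circuits;*
- *a polynomial-time inducer attains expected error at most $\frac12-\frac1{3000}$ from $O(q)$ labels;*
- *every polynomial-time learner with $m$ labels and access to unlabeled data has expected error at least $\frac12-\frac{m}{2000q}-o(1)$.*

Thus efficient learners need $\Omega(q)$ labels to come within $1/6000$ of this inducer, whereas Corollary 2 needs $O(\log n)$.

*Proof.* Use a uniform class $y=\pm1$. The attributes are an index $j\in\{1,\dots,q\}$, a sign $z$, and two vectors $x,x'\in\{\pm1\}^{r+1}$. Choose random sets $t,t'\subseteq\{1,\dots,r\}$ and random signs $s_1,\dots,s_q$. Let $G_2$ be the coordinates $t\cup\{r+1\}$ of $x$, let $G_3$ be the coordinates $t'\cup\{r+1\}$ of $x'$, and let $G_1$ contain the rest.

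To draw an example, take $j$ uniform and independent signs $N_1,N_2,N_3$ of mean $\beta=1/10$. Make the sign attributes uniform subject to their products over $G_1,G_2,G_3$ being $s_jyN_1$, $yN_2$ and $yN_3$. This gives the first claim.

The product $\chi$ of all sign attributes equals $s_jyN^*$, where $N^*=N_1N_2N_3$. The rule $s_j\chi$ has error $\frac12-\frac1{2000}$. Estimating each $s_j$ by the majority of $y\chi$ gives the second claim.

For the third, we simulate examples from two noisy parity oracles. Given $N^*$, the means of $N_2$, $N_3$ and $N_2N_3$ have absolute value at most $(\beta+\beta^2)/(1-\beta^3)<1/8$. Multiply these means by $2$, $2$ and $4$. The absolute values of the results sum to less than one, so they are the corresponding means of some pair of signs $(Z_2,Z_3)$. With independent oracle noises $E,E'$, the pair $(EZ_2,E'Z_3)$ has the conditional law of $(N_2,N_3)$.

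Draw $y,j,N^*,Z_2,Z_3$, and oracle samples $(u,c)$ and $(u',c')$. Set
$$x=(u,\,cyZ_2),\qquad x'=(u',\,c'yZ_3),$$
and choose $z$ so that $\chi=s_jyN^*$. With genuine oracles this is the distribution above.

With uniform oracles, all attributes are uniform and independent of $N^*$ and of the signs $s_j$. Unlabeled data then carry no information. A new instance has an index absent from the labeled sample with probability at least $1-m/q$, and then the error is $1/2$. Otherwise the error is at least $\frac12-\frac1{2000}$. A learner that did noticeably better with genuine oracles would distinguish the two cases, by being tested on one more simulated example. Replacing the oracles one at a time would then contradict the assumption. ∎

## 10 Summary and Future Work

A feature decomposition can reduce the need for labels without ever being found. For two classes and three hidden, informative, conditionally independent subsets, the complexity of the hypothesis class is paid for entirely with unlabeled data. For correctly specified combinations of oblivious trees, feature decomposition needs the same order of labels as feature selection.

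Several questions remain. The exponent in Theorem 1 comes from the Łojasiewicz inequality and is not explicit, and we make no claim about practical sample sizes. The proofs do not cover more than two classes. The classifier of Theorem 3 need not itself consist of mutually exclusive trees. Finally, it would be useful to know which queries, between the conjunctions of Theorem 2 and the parities of Proposition 3, can be answered efficiently.
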